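\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\def\mb{\mathbf}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\M{\mathcal{M}}
\def\hM{\widehat{\mathcal{M}}}
\def\hP{\widehat{P}}
\def\F{\mathcal{F}}
\def\J{\mathcal{J}}
\def\N{\mathcal{N}}
\def\Err{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Unsupervised Learning of Sparse Multivariate Extremes with a Constant Fraction of Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
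Extreme value methods use the $k$ largest of $n$ values of each variable. If a fixed fraction $\eta$ of the observations are anomalies and $k=o(n)$, all these values may be forged, and in fixed dimension the tail cannot be learned. We prove that it can be learned in high dimension, when extremes occur in small groups. For any $\eta<1/2$ and arbitrary anomalies, a rank-based filter estimates $K$ normalized tail probabilities on disjoint sets of variables with total squared error of order $\{K\log(dn)+\eta\lambda n\}/k$. The coefficient $\lambda$ depends on the tail only, and for extreme value copulas it is at most the size of the largest face charged by the angular measure. The cost of contamination thus does not grow with $K$, and we show that its order is optimal. When each variable is tail dependent with boundedly many others, we estimate the face masses in polynomial time at the minimax rate, up to a logarithm. This is the rate of a clean sample of size $\min(n,d/\eta)$. If the masses are bounded below and the bias is uniformly small, $O(\log d)$ unlabeled observations identify all but a bounded number of faces.
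\end{abstract}

\begin{keyword}
Multivariate Extremes \sep Anomaly Detection \sep Robust Statistics \sep Ranks \sep Minimax Rates
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Context: extreme values of a contaminated sample}

Which components of a $d$-dimensional vector can be large together? In Extreme Value Theory (EVT), the answer is given by the faces of the positive orthant that carry angular mass. \citet{GSC} estimated the masses of these faces from the ranks of a sample, with a non-asymptotic error bound. They argued that the charged faces are often few and of low dimension. Other procedures were developed by \citet{CSS}, \citet{SWT} and \citet{MW}. Finite sample bounds now exist for the empirical angular measure \citep{CJLSS} and for large collections of tail dependence functions \citep{BCEV}, and \citet{BF} estimate the number of extreme directions in growing dimension.

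These results concern samples drawn from the distribution of interest. Suppose instead that up to $\eta n$ of the $n$ rows of the data matrix are anomalies. An estimator based on the $k$ largest values of each column sees nothing but anomalies once $k$ rows exceed all the others in every coordinate. Since EVT requires $k/n\to0$, a vanishing proportion of anomalies is enough to break it. The tension between extremes and robustness is well known \citep{DE}. Robust estimators of tail dependence \citep{DGG,EGG} and of the tail index \citep{BKS} are designed for outliers that form a minority \emph{of the exceedances}. In fixed dimension this restriction is natural: the distribution beyond the quantiles of order $1-\eta/d$ can be changed at will by altering a fraction $\eta$ of the data.

The present paper shows that high dimension and low-dimensional faces together remove this obstacle. If extremes occur in small groups, the genuine extremes of many variables are scattered over the whole sample. The forged extremes of these variables have to share $\eta n$ rows. A forgery affecting many variables therefore creates a dependence between them, which can be detected and removed.

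\medskip\noindent\textbf{Main contributions.}
Let $\mu_{n/k}$ be the finite-level version of the exponent measure. For any $\eta<1/2$, we reweight the rows, using ranks only, and obtain an estimator $\widehat\mu$ such that
\begin{equation}\label{eq:intro}
\sum_{l=1}^K\big|\widehat\mu(R_l)-\mu_{n/k}(R_l)\big|^2\ \le\ C\,\frac{K\log(dn)+\eta\lambda n}{k}
\end{equation}
with high probability (Theorem~\ref{thm:main}). The $R_l$ are tail rectangles involving disjoint sets of boundedly many variables, and they may be selected from the data. The same bound holds for the normalized exceedance probabilities of the estimated marginal quantiles. Continuity of the margins is the only assumption. The distribution enters through a tail coefficient $\lambda$, which is at most $s$ for every extreme value copula whose charged faces have at most $s$ elements.

The sampling error in~\eqref{eq:intro} is paid for each rectangle, while the contamination is paid once. This has three consequences.

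\smallskip\noindent\textbf{1-} For fixed $\eta$, the error averaged over the $d$ variables vanishes as soon as $k\gg\log(dn)$ and $n/k\ll d/s$. The anomalies may then outnumber the genuine extremes of each variable by a factor tending to infinity. The term $\eta sn/k$ is optimal, so the condition $s=o(d)$ is necessary (Theorem~\ref{thm:lower}).

\smallskip\noindent\textbf{2-} When each variable is tail dependent with boundedly many others, the face masses can be estimated in polynomial time (Theorem~\ref{thm:faces}). On a class with second order exponent $\rho$, their minimax mean squared error is
\[
(1/n+\eta/d)^{2\rho/(1+2\rho)},
\]
up to a logarithm in the first term (Theorem~\ref{thm:minimax}). For $d\ge n$, replacing $49\%$ of the data does not change the rate.

\smallskip\noindent\textbf{3-} Under a separation condition, the number of misidentified faces is $O(\eta\lambda n/k)$, whatever the dimension (Corollary~\ref{cor:support}).

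\subsection{Application to Anomaly Detection}

The DAMEX algorithm of \citet{GSC} uses the face masses as a profile of normal extremes, against which new observations are scored; see \citet{EGS} for a review of later work. Its guarantees and experiments assume a training set of normal data. Its authors also suggest that it applies to unlabeled data with a small proportion of anomalies. By the example above, this proportion must in general be of smaller order than $k/n$. Section~\ref{sec:AD} learns the profile without labels for any proportion below one half. To our knowledge, no earlier guarantee for tail dependence allows arbitrary anomalies to outnumber the exceedances.

Our tools come from algorithmic robust statistics. Filtering observations that inflate a variance is due to \citet{DKKLMS}, who obtain dimension-free errors for binary product distributions, among other models. The stability of a clean sample under deletions was isolated by \citet{SCV}, and \citet{ZJS} show that filters reach the breakdown point $1/2$. We also borrow the $\ell_1$ relaxation used by \citet{BDLS} for sparse means. The closest phenomenon appears in learning from untrusted batches, where the error falls below $\eta$ because each batch holds many draws \citep{QV,CLM,JO}. Here the exceedances in one row play the part of a batch.

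In those works the features are fixed in advance. Our events are defined by corrupted ranks and move whenever a row is down-weighted. Their thresholds may even fall into the bulk of the distribution, where nothing is assumed. We handle this with a score of linear growth, and prove that only boundedly many thresholds can fall.

Section~\ref{sec:frame} sets up the problem. The filter is defined and analyzed in Section~\ref{sec:est} and applied to the faces in Section~\ref{sec:AD}. Section~\ref{sec:low} gives the lower bounds. The longer proofs are in the Appendix.

\section{Multivariate EVT Framework and Problem Statement}\label{sec:frame}

\subsection{Notations}

We take $n,d\ge2$ and write $[d]=\{1,\dots,d\}$, $Pf=\int f\,dP$, and $\|\Gamma\|_1=\sum_{l,l'}|\Gamma_{ll'}|$ for a matrix $\Gamma$. An integer $r\ge1$ and a number $\kappa\in(0,1)$ are fixed throughout. Unless stated otherwise, $C$ denotes a constant that depends only on $(r,\kappa)$ and may change from line to line.

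\subsection{Background on multivariate Extreme Value Theory}

Let $\mb X=(X^1,\dots,X^d)$ have law $P$ and continuous margins $F_j$. Put $\bar F_j=1-F_j$, $V^j=1/\bar F_j(X^j)$ and
\[
\mu_t(A)=t\,\P(\mb V\in tA),\qquad t\ge1 .
\]
The vector $\mb V$ is regularly varying if $\mu_t$ converges vaguely on $[0,\infty]^d\setminus\{\mb 0\}$ to a measure $\mu$, the exponent measure \citep{Res}. Then $\mu(xA)=\mu(A)/x$ and $\mu(v_j\ge x)=1/x$. For nonempty $\alpha\subset[d]$, the mass of the face $\alpha$ is
\[
\M(\alpha)=\mu(\mathcal C_\alpha),\qquad
\mathcal C_\alpha=\{\mb v\ge0:\ \|\mb v\|_\infty\ge1,\ v_j>0\Leftrightarrow j\in\alpha\}.
\]
The face is \emph{charged} if $\M(\alpha)>0$.

A \emph{tail rectangle} with support $S\subset[d]$, $1\le|S|\le r$, is a set
\[
R=\{\mb v:\ a_j\le v_j<b_j\ \text{ for } j\in S\},
\]
where $a_j\in\{0\}\cup[1,\infty)$, $b_j\in[1,\infty]$, $a_j<b_j$, and $a_j\ge1$ for at least one $j$. The value $b_j=\infty$ means that there is no upper constraint. Note that $\mu_t(R)\le1$. Examples are the half-spaces $\{v_j\ge x\}$ with $x\ge1$, and $R_{jj'}=\{v_j\ge1,v_{j'}\ge1\}$, whose mass $\chi_{jj'}=\mu(R_{jj'})$ is the tail dependence coefficient.

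A \emph{family} is a collection of tail rectangles with pairwise disjoint supports. Each family $\F$ has two \emph{boundary families}. One consists of the half-spaces $\{v_j\ge a_j\}$ given by the nonzero lower endpoints of its members. The other consists of the half-spaces $\{v_j\ge b_j\}$ given by the finite upper endpoints. Both have at most $r|\F|$ members.

\subsection{Statement of the Statistical Problem}

Let $\mb X_1,\dots,\mb X_n$ be independent with law $P$, and let $1/n\le\eta\le(1-\kappa)/2$. An adversary, who knows the sample and the procedure, replaces at most $\eta n$ rows by arbitrary vectors. We observe the result $\mb Y_1,\dots,\mb Y_n$. The set $\N$ of \emph{normal} rows, those left untouched, is unknown. The aim is to estimate $\mu_t$ on tail rectangles and then $\M$, at levels $t$ that may be much larger than $1/\eta$.

Ties within a column are broken arbitrarily. This amounts to an arbitrarily small change of the anomalous entries, so we assume that there are none.

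\subsection{Regularity Assumptions}

\begin{assumption}\label{a:margins}
The distribution functions $F_1,\dots,F_d$ are continuous.
\end{assumption}

Nothing else is assumed in Section~\ref{sec:est}. For $0<p<1$, let $\lambda_r(p)$ be the smallest number such that
\begin{equation}\label{eq:lambda}
\Var\Big(\sum_l c_l\ind_{\{p\mb V\in R_l\}}\Big)\le\lambda_r(p)\,p\,\|c\|_2^2
\end{equation}
for every family $(R_l)$ and all real $c_l$. It depends only on the law of the censored vector $(V^j\ind_{\{V^j\ge1/p\}})_{j\le d}$, and it measures the size of the groups in which extremes occur.

\begin{proposition}\label{prop:lambda}
\emph{(i)} Suppose that $\mb X$ is a function of finitely many independent factors, each of which affects at most $s$ coordinates. Then $\lambda_r(p)\le s$ for all $r$ and $p$. This covers every extreme value copula whose charged faces have at most $s$ elements.

\emph{(ii)} For every $P$, $\lambda_r(p)\le\max_j\sum_{j'}\P(pV^{j'}\ge1\mid pV^j\ge1)\le d$. If $\mb V$ is regularly varying and its charged faces have at most $s$ elements, then $\limsup_{p\to0}\lambda_r(p)\le s$.
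\end{proposition}

\begin{proof}
(i) We use a standard variance inequality; compare \citet{MB}. Let $f_l=c_l\ind_{\{p\mb V\in R_l\}}$, and let $D_af_l$ be the martingale differences obtained by revealing the factors one at a time. For each $a$, at most $s$ of them are not identically zero. Hence
\[
\Var\sum_lf_l=\sum_a\E\Big(\sum_lD_af_l\Big)^2\le s\sum_l\Var f_l\le sp\|c\|_2^2 .
\]
A max-stable vector with exponent measure $\mu$ is the componentwise maximum of independent vectors, one for each charged face $\alpha$, which vanish outside $\alpha$. Their exponent measures are the restrictions of $\mu$ to the cones generated by the $\mathcal C_\alpha$.

(ii) Choose $j_l$ in the support of $R_l$ with $a_{j_l}\ge1$. The variance is at most $\E(\sum_l|c_l|\ind_{\{pV^{j_l}\ge1\}})^2$. Expand the square and use $2|c_lc_{l'}|\le c_l^2+c_{l'}^2$. As $p\to0$, the $j$th row sum tends to $\int_{v_j\ge1}\#\{j':v_{j'}\ge1\}\,d\mu\le s$.
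\end{proof}

Part (i) is uniform in $d$, while the limit in (ii) need not be. The next assumption is used only for estimating $\M$.

\begin{assumption}[Local sparsity]\label{a:sparse}
The vector $\mb V$ is regularly varying, $r\ge2$, and each set $N_j=\{j\}\cup\{j'\ne j:\chi_{jj'}>0\}$ has at most $r$ elements.
\end{assumption}

The sets $N_j$ are unknown. By homogeneity, $\chi_{jj'}=0$ implies $\mu(v_j>0,v_{j'}>0)=0$. A charged face containing $j$ is therefore a subset of $N_j$.

\section{A robust estimator of the exponent measure: definition and error bounds}\label{sec:est}

Fix $\delta\in(0,1)$ and a real number $0<k<\kappa n/4$. Set
\[
t=\frac nk,\qquad p=\frac4{\kappa t},\qquad L=\log\frac{dn}\delta,\qquad \Delta=\sqrt{\frac Lk}.
\]
Let $\lambda\ge\max\{1,\lambda_r(p)\}$, and write
\[
\Err(K)=K\Delta^2+\eta\lambda t=\frac{KL+\eta\lambda n}k .
\]
Throughout this section, $k/L$ exceeds a large enough constant depending on $(r,\kappa)$. In particular $\Delta\le1$.

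\subsection{A weighted empirical version of $\mu$}

For weights $w\in[0,1]^n$ with sum $W>0$, let $\hP_w=W^{-1}\sum_iw_i\delta_{\mb Y_i}$. The weighted rank transform and the estimator are
\begin{gather*}
\widehat T_w(\mb y)=\big(1/\hP_w\{\mb z:z^j\ge y^j\}\big)_{j\le d},\\
\widehat\mu_w(R)=t\,\hP_w(A_w(R)),\qquad A_w(R)=\{\mb y:\widehat T_w(\mb y)\in tR\}.
\end{gather*}
Unit weights give the estimator of \citet{GSC}. For $1\le x<\infty$, let $q_j(x)$ be the largest observed value $q$ in column $j$ with $\hP_w(y^j\ge q)>1/(tx)$. The $j$th coordinate of $\widehat T_w(\mb y)$ is at least $tx$ exactly when $y^j>q_j(x)$, and
\begin{equation}\label{eq:quant}
\frac1{tx}-\frac1W\le\hP_w\big(y^j>q_j(x)\big)\le\frac1{tx}.
\end{equation}
With $q_j(0)=-\infty$ and $q_j(\infty)=\infty$, a tail rectangle $R$ gives $A_w(R)=\{q_j(a_j)<y^j\le q_j(b_j),\ j\in S\}$ and $\widehat\mu_w(R)\le1$.

\subsection{Accounting for the anomalies: filtering and re-ranking}

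For $x\ge0$ put $\psi_\theta(x)=\min(x,x^2/\theta)$ and $\psi=\psi_\lambda$. This function is nondecreasing and $2$-Lipschitz, and
\begin{equation}\label{eq:psi}
x\le\lambda+\psi(x),\qquad \psi(x+x')\le4\psi(x)+4\psi(x').
\end{equation}
Given $w$ and a family $R_1,\dots,R_K$, let $\mb z_i\in\{0,1\}^K$ have entries $z_{il}=\ind_{A_w(R_l)}(\mb Y_i)$. For a positive semidefinite $K\times K$ matrix $\Gamma$ with diagonal entries at most $1$, define
\begin{gather*}
\psi_{ii'}=\psi\Big(\sqrt{(\mb z_i-\mb z_{i'})^\top\Gamma(\mb z_i-\mb z_{i'})}\Big),\qquad
D(\Gamma)=\frac1{n^2}\sum_{i,i'}w_iw_{i'}\psi_{ii'},\\
\pi(\Gamma)=\eta\lambda+\frac1t\Big\{\tr\Gamma+\min\big(K\Delta^2,\ \Delta\|\Gamma\|_1\big)\Big\}.
\end{gather*}
Here $D$ measures the dispersion of the rows, and $\pi$ is the order of the dispersion that normal rows can produce. The family \emph{passes the test} if $D(\Gamma)\le C_1\pi(\Gamma)$ for all such $\Gamma$. We take $C_1=4C_0/\kappa$, with $C_0\ge1$ the constant of Lemma~\ref{lem:score} below.

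The families to be tested are supplied by a \emph{rule} $\mathfrak F$, which maps the data and the current weights to a list of families $\mathfrak F(w)$. Typically it lists the rectangles that a given procedure would report with these weights.

\begin{algorithm}[Rank filter]\label{alg:filter}\leavevmode

\noindent\textbf{Input:} $k,\eta,\lambda,\delta$ and a rule $\mathfrak F$.
\begin{enumerate}
\item Set $w_i=1$ for all $i$.
\item Compute $\widehat T_w$ and $\mathfrak F(w)$. Test each family of $\mathfrak F(w)$ and its two boundary families. If all pass, stop.
\item Otherwise take a family and a matrix with $D(\Gamma)>C_1\pi(\Gamma)$. Put $\tau_i=\sum_{i'}w_{i'}\psi_{ii'}$ and $\tau^*=\max\{\tau_i:w_i>0\}$. Replace each $w_i$ by $w_i(1-\tau_i/\tau^*)$ and return to Step 2.
\end{enumerate}
\textbf{Output:} $w$ and $\widehat\mu_w$ (the zero measure if all weights have vanished).
\end{algorithm}

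\begin{remark}[\textsc{Complexity and invariance}]\label{rk:time}
Each update annuls a weight, so there are at most $n$ updates. Since $u\mapsto\psi(\sqrt u)$ is concave, $D-C_1\pi$ is the maximum of two concave functions of $\Gamma$. Each can be maximized within $1/n$ in polynomial time by the ellipsoid method. If this finds no violation, then $D\le2C_1\pi$ everywhere, because $\pi\ge1/n$. This weaker inequality is all we use about a family that passes. The algorithm therefore runs in polynomial time if $\mathfrak F$ does. It depends on the ranks only if $\mathfrak F$ does.
\end{remark}

\subsection{Preliminaries: uniform approximation over tail boxes}

Let $\mathcal A_r$ be the class of boxes $\{\mb y:u_j<y^j\le u'_j,\ j\in S\}$, $|S|\le r$, such that some $u_j$ is finite and every finite endpoint $u$ in coordinate $j$ satisfies $\bar F_j(u)\le p$. Up to a $P$-null set, such a box is empty or has the form $\{p\mb V\in R\}$. Thus $P(A)\le p$ on $\mathcal A_r$, and~\eqref{eq:lambda} applies to boxes of $\mathcal A_r$ with disjoint supports. Let $P_n$ be the empirical law of the uncorrupted sample $\mb X_1,\dots,\mb X_n$.

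\begin{lemma}\label{lem:dev}
With probability at least $1-\delta$, every finite sum $G=\sum_lc_l\{\ind_{A_l}-P(A_l)\}$ with $A_l\in\mathcal A_{2r}$ and $c_l\in\mathbb R$ satisfies
\[
|P_nG|\le\frac{C\Delta}t\|c\|_1,\qquad
P_n\psi(|G|)\le\frac2\lambda PG^2+\frac{C\Delta}t\|c\|_1 .
\]
\end{lemma}

The proof is in the Appendix. The rest of this section is deterministic and takes place on the event of Lemma~\ref{lem:dev}.

\subsection{Bounding the error on the normal rows}

Put $W_0=\sum_{i\in\N}w_i$ and $\hP^0_w=W_0^{-1}\sum_{i\in\N}w_i\delta_{\mb X_i}$. Call $w$ \emph{admissible} if
\[
W_0\ge\kappa n/2\qquad\text{and}\qquad n-W_0\le4\eta n .
\]
In that case $\hP_w^0\le(2/\kappa)\hP_w$ and $\hP^0_w\le(2/\kappa)P_n$. We will twice use the following fact, which is seen by taking $c=e/(2B)$. If $\|e\|_\infty\le B$, then
\begin{equation}\label{eq:dual}
\Big[\,\langle c,e\rangle\le B(\|c\|_2^2+H)\ \text{ whenever }\|c\|_\infty\le1\,\Big]\ \Longrightarrow\ \|e\|_2^2\le4B^2H .
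\end{equation}

\begin{lemma}\label{lem:normal}
Let $w$ be admissible and let $A_1,\dots,A_K\in\mathcal A_r$ have disjoint supports. Then $G=\sum_lc_l\{\ind_{A_l}-P(A_l)\}$ satisfies $t|\hP^0_wG|\le C\{\|c\|_2^2+\Err(K)\}$ for all $c\in\mathbb R^K$, and
\[
\sum_lt^2\big|\hP^0_w(A_l)-P(A_l)\big|^2\le C\Err(K).
\]
\end{lemma}

\begin{proof}
The numbers $\bar w_i=1-w_i\ind_{\{i\in\N\}}$ lie in $[0,1]$ and sum to at most $4\eta n$. By~\eqref{eq:psi}, Lemma~\ref{lem:dev} and~\eqref{eq:lambda},
\begin{align*}
\frac{W_0}n|\hP^0_wG|&\le|P_nG|+\frac1n\sum_i\bar w_i|G(\mb X_i)|
\le|P_nG|+4\eta\lambda+P_n\psi(|G|)\\
&\le4\eta\lambda+2p\|c\|_2^2+\frac{C\Delta}t\|c\|_1 .
\end{align*}
Since $\Delta\|c\|_1\le\|c\|_2^2+K\Delta^2$, the first claim follows. The second follows from~\eqref{eq:dual}, because $tP(A_l)\le C$ and $t\hP^0_w(A_l)\le(2/\kappa)tP_n(A_l)\le C$.
\end{proof}

Say that the variable $j$ is \emph{sunk} for $w$ if $\bar F_j(q_j(1))>p$. Its estimated threshold has then left the region covered by~\eqref{eq:lambda}. A rectangle is sunk if its support contains a sunk variable. If $R$ is not sunk, then $A_w(R)\in\mathcal A_r$.

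\begin{lemma}\label{lem:sunk}
For admissible $w$, at most $C\eta\lambda t$ variables are sunk. Hence every family has at most $C\eta\lambda t$ sunk members.
\end{lemma}

\begin{proof}
Choose $u_j$ with $\bar F_j(u_j)=p$. If $j$ is sunk, then $q_j(1)<u_j$, so that~\eqref{eq:quant} gives $\hP^0_w(y^j>u_j)\le2/(\kappa t)=p/2$. Apply Lemma~\ref{lem:normal} to the boxes $\{y^j>u_j\}$ of the $m$ sunk variables. As $tp/2\ge2$, we get $4m\le C(m\Delta^2+\eta\lambda t)$. Since $k/L$ is large, $C\Delta^2\le1$.
\end{proof}

\subsection{Bounding the weight lost by the normal rows}

Let $D_0(\Gamma)$ be the part of the sum $D(\Gamma)$ in which both $i$ and $i'$ are normal.

\begin{lemma}\label{lem:score}
There is a constant $C_0=C_0(r,\kappa)\ge1$ such that $D_0(\Gamma)\le C_0\pi(\Gamma)$ for every admissible $w$, every family and every $\Gamma$.
\end{lemma}

\begin{proof}
Write $\Gamma_{ll'}=\langle\mb c_l,\mb c_{l'}\rangle$ for Euclidean vectors with $\|\mb c_l\|\le1$. Put $A_l=A_w(R_l)$, $f_l=\ind_{A_l}-P(A_l)$ and
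\[
\mb G=\sum_{l\text{ not sunk}}\mb c_lf_l,\qquad \mb H=\sum_{l\text{ sunk}}\mb c_l\ind_{A_l}.
\]
For normal $i$ and $i'$, $\psi_{ii'}=\psi(\|(\mb G+\mb H)(\mb X_i)-(\mb G+\mb H)(\mb X_{i'})\|)$. The Lipschitz property and~\eqref{eq:psi} give
\[
D_0(\Gamma)\le8P_n\psi(\|\mb G\|)+4\hP_w\|\mb H\|.
\]
Every $A_l$, sunk or not, has $\hP_w(A_l)\le1/t$. Lemma~\ref{lem:sunk} therefore yields $\hP_w\|\mb H\|\le C\eta\lambda$.

We bound the other term in two ways. Let $\mb g$ be a standard Gaussian vector. Then $\psi(\|\mb a\|)\le4\E\psi(|\langle\mb g,\mb a\rangle|)$ for every $\mb a$, since a standard normal variable exceeds $1$ in absolute value with probability above $1/4$. Apply Lemma~\ref{lem:dev} and~\eqref{eq:lambda} to $\langle\mb g,\mb G\rangle$ and integrate over $\mb g$:
\[
P_n\psi(\|\mb G\|)\le8p\tr\Gamma+\frac{C\Delta}t\sum_l\|\mb c_l\|\le\frac Ct\big(\tr\Gamma+K\Delta^2\big).
\]
Next, for $l$ and $l'$ not sunk, $A_l\cap A_{l'}\in\mathcal A_{2r}$, so Lemma~\ref{lem:dev} gives $|(P_n-P)f_lf_{l'}|\le C\Delta/t$. Also $P\|\mb G\|^2\le\lambda p\tr\Gamma$, by~\eqref{eq:lambda} applied to each coordinate. As $\lambda\ge1$,
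\[
P_n\psi(\|\mb G\|)\le\frac1\lambda P_n\|\mb G\|^2\le\frac Ct\big(\tr\Gamma+\Delta\|\Gamma\|_1\big).
\]
The smaller of the two bounds gives the result.
\end{proof}

\begin{proposition}\label{prop:adm}
All the weights computed by Algorithm~\ref{alg:filter} are admissible, and the total weight removed is at most $3\eta n$.
\end{proposition}

\begin{proof}
The initial weights are admissible. Consider an update from admissible weights. The total weight it removes is $n^2D(\Gamma)/\tau^*$. A pair made of a normal row and an anomaly contributes equally to the losses of both. The loss of the normal rows thus exceeds that of the anomalies by at most $n^2D_0(\Gamma)/\tau^*$. By Lemma~\ref{lem:score} and the choice of $C_1$, $D_0(\Gamma)\le(\kappa/4)D(\Gamma)$.

Let $\ell_0$ and $\ell_1$ be the cumulated losses of the normal rows and of the anomalies after a sequence of such updates. We have shown that $\ell_0-\ell_1\le(\kappa/4)(\ell_0+\ell_1)$. Since $\ell_1\le\eta n$, this gives $\ell_0\le(1+2\kappa/3)\eta n$. Both $\ell_0+\ell_1$ and $n-W_0$ are then at most $(2+2\kappa/3)\eta n\le3\eta n$. Moreover
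\[
W_0\ge(1-2\eta-\kappa/3)n\ge2\kappa n/3 .
\]
The new weights are admissible, and the claim follows by induction.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is a constant $C=C(r,\kappa)$ with the following property. Let Assumption~\ref{a:margins} hold, and suppose that
\[
\frac1n\le\eta\le\frac{1-\kappa}2,\qquad CL\le k<\frac{\kappa n}4,\qquad \lambda\ge\max\Big\{1,\lambda_r\Big(\frac{4k}{\kappa n}\Big)\Big\}.
\]
With probability at least $1-\delta$, for every adversary and every rule, the output of Algorithm~\ref{alg:filter} satisfies
\begin{equation}\label{eq:main}
\sum_{R\in\J}\big|\widehat\mu_w(R)-\mu_{n/k}(R)\big|^2\le C\,\frac{|\J|\log(dn/\delta)+\eta\lambda n}k
\end{equation}
whenever $\J$ is a family of $\mathfrak F(w)$, or a subfamily of one with at most $\sqrt{k/L}$ members. If $\J$ consists of half-spaces $\{v_j\ge x_j\}$, the same bound holds for
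\begin{equation}\label{eq:margins}
\sum_j\min\Big\{1,\ \Big|\frac nk\bar F_j(q_j(x_j))-\frac1{x_j}\Big|\Big\}^2 .
\end{equation}
\end{theorem}

\begin{proof}
The output $w$ is admissible by Proposition~\ref{prop:adm}. Write $e(R)=t\{\hP_w(A_w(R))-P(A_w(R))\}$.

\emph{Step 1.} Let $\F'$ be any family tested in the last round, possibly a boundary family. Let $\J'$ be $\F'$ itself or a subfamily with at most $r/\Delta$ members. Take $c$ with $\|c\|_\infty\le1$, supported on the members of $\J'$ that are not sunk. Define $G$ as in Lemma~\ref{lem:normal} with $A_l=A_w(R_l)$, and let $\Gamma=cc^\top$. If $\J'\ne\F'$, then $\Delta\|\Gamma\|_1=\Delta\|c\|_1^2\le r\|c\|_2^2$. In both cases
\[
t\pi(\Gamma)\le(1+r)\|c\|_2^2+\Err(|\J'|).
\]
By~\eqref{eq:psi} and admissibility,
\begin{align*}
|\hP_wG-\hP^0_wG|&=\frac1{WW_0}\Big|\sum_{i\notin\N}\sum_{i'\in\N}w_iw_{i'}\{G(\mb Y_i)-G(\mb Y_{i'})\}\Big|\\
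&\le C\{\eta\lambda+D(\Gamma)\}\le C\pi(\Gamma),
\end{align*}
because $\F'$ has passed the test. Together with Lemma~\ref{lem:normal}, this gives
\[
\sum_lc_le(R_l)=t\hP_wG\le C\{\|c\|_2^2+\Err(|\J'|)\}.
\]
A rectangle that is not sunk has $|e(R)|\le4/\kappa$. Hence, by~\eqref{eq:dual},
\begin{equation}\label{eq:step1}
\sum_{R\in\J',\text{ not sunk}}e(R)^2\le C\Err(|\J'|).
\end{equation}

\emph{Step 2.} Each term of~\eqref{eq:main} and~\eqref{eq:margins} is at most $1$. By Lemma~\ref{lem:sunk}, the sunk members contribute at most $C\eta\lambda t$ to either sum. From~\eqref{eq:quant} and $t/W\le2/(\kappa k)\le C\Delta$,
\[
\big|t\bar F_j(q_j(x))-1/x\big|\le|e(\{v_j\ge x\})|+C\Delta .
\]
With~\eqref{eq:step1}, this proves the bound on~\eqref{eq:margins}. The events $\{X^j>q_j(x)\}$ and $\{V^j\ge tx\}$ are nested, so the left side is $t$ times the probability of their symmetric difference. Consequently
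\[
|\widehat\mu_w(R)-\mu_t(R)|\le|e(R)|+\sum_{(j,x)}|e(\{v_j\ge x\})|+C\Delta ,
\]
where the sum runs over the at most $2r$ finite nonzero endpoints of $R$. Square this inequality and sum over the members of $\J$ that are not sunk. Then~\eqref{eq:step1}, applied to $\J$ and to its two boundary families, gives~\eqref{eq:main}.
\end{proof}

One may also test all families. This is a finite computation, as the test involves only the vectors $\mb z_i$, but in general not a polynomial one. It confines the damage to a few variables.

\begin{corollary}\label{cor:all}
In Theorem~\ref{thm:main}, let $\mathfrak F$ list all families. On the same event, for every integer $m\ge1$ there is a set of at most $r(m-1)$ variables such that every tail rectangle whose support avoids it satisfies
\[
|\widehat\mu_w(R)-\mu_{n/k}(R)|^2\le C\Big(\frac Lk+\frac{\eta\lambda n}{km}\Big).
\]
\end{corollary}

\begin{proof}
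By~\eqref{eq:main}, no family consists of $m$ rectangles that violate the inequality. Take a maximal family of such rectangles, and the union of their supports.
\end{proof}

\begin{remark}[\textsc{Unknown $\lambda$}]
For $\eta\le1/6$ and $\kappa=2/3$, no bound on $\lambda_r(p)$ is needed. Run the filter with the inputs $\lambda'=1,2,4,\dots$, abort any run that removes a weight above $3\eta n$, and keep the first completed run. Let $\lambda\le2d$ be the first of these inputs with $\lambda\ge\lambda_r(p)$. By Proposition~\ref{prop:adm}, the run we keep has $\lambda'\le\lambda$. Its weights are admissible, since $W_0\ge(1-4\eta)n\ge\kappa n/2$. Its families pass the test for $\lambda$, since raising $\lambda'$ lowers $D$ and raises $\pi$. The proof of Theorem~\ref{thm:main} uses nothing else.
\end{remark}

\section{Application to Anomaly Detection}\label{sec:AD}

\subsection{Algorithm: learning the normal profile without labels}

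DAMEX assigns each extreme row to one thickened face. With a fixed proportion of anomalies we must work at levels $t\ll d$, where a normal row typically contains many unrelated extreme events. We therefore count faces locally. For $0<\epsilon<1$ and $\emptyset\ne\alpha\subset N\subset[d]$, put
\[
Q(\alpha,N)=\Big\{\mb v:\ \max_{j\in\alpha}v_j\ge1/\epsilon,\ \ v_j\ge1\ (j\in\alpha),\ \ v_j<1\ (j\in N\setminus\alpha)\Big\}.
\]
Up to its boundary, $\epsilon Q(\alpha,[d])$ is the $\epsilon$-thickened rectangle of \citet{GSC}. For $|N|\le r$, $Q(\alpha,N)$ is the difference of two tail rectangles, in which the coordinates of $\alpha$ range over $[1,\infty]$ and over $[1,1/\epsilon)$ respectively.

\begin{algorithm}[Unsupervised profile]\label{alg:faces}\leavevmode

\noindent\textbf{Input:} $k,\eta,\lambda,\delta,\epsilon$. Run Algorithm~\ref{alg:filter} with the following rule.
\begin{enumerate}
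\item Scan the pairs $\{j,j'\}$ in decreasing order of $\widehat\chi_{jj'}=\widehat\mu_w(R_{jj'})$. Keep a pair if each of its variables lies in fewer than $r-1$ pairs kept so far. Let $\widehat N_j$ consist of $j$ and its partners.
\item Collect the half-spaces $\{v_j\ge1\}$, the rectangles $R_{jj'}$ of the kept pairs, and the two rectangles defining $Q(\alpha,\widehat N_j)$ for each $\alpha\subset\widehat N_j$ with $\min\alpha=j$.
\item Split this collection greedily into families, and list them in $\mathfrak F(w)$.
\end{enumerate}
\textbf{Output:} with the final weights and $j=\min\alpha$,
\[
\hM(\alpha)=\epsilon^{-1}\widehat\mu_w\big(Q(\alpha,\widehat N_j)\big)\ \text{ if }\alpha\subset\widehat N_j,\qquad \hM(\alpha)=0\ \text{ otherwise.}
\]
\end{algorithm}

Each variable appears in at most $C$ of the supports in Step 2, so Step 3 produces at most $C$ families. For fixed $r$, the algorithm is polynomial in $n$ and $d$. Like DAMEX, it is invariant under increasing transformations of the margins.

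\subsection{Accuracy of the profile}

There are two biases, due to the finite level and to the thickening. Neither involves the anomalies. Define
\[
b(t)=\sup_R|\mu_t(R)-\mu(R)|,\qquad \omega(\epsilon)=\max_{j\ne j'}\mu(v_j\ge1,\ 0<v_{j'}<\epsilon),
\]
where the supremum is over tail rectangles, and put $\mathrm{bias}=b(n/k)/\epsilon+\omega(\epsilon)$.

\begin{theorem}\label{thm:faces}
Let Assumption~\ref{a:sparse} and the conditions of Theorem~\ref{thm:main} hold. With probability at least $1-\delta$, for every adversary,
\begin{equation}\label{eq:l2}
\frac1d\sum_\alpha\big|\hM(\alpha)-\M(\alpha)\big|^2\le\frac C{\epsilon^2}\Big(\frac Lk+\frac{\eta\lambda n}{kd}\Big)+C\,\mathrm{bias}^2 .
\end{equation}
On the same event, for every integer $1\le m\le\sqrt{k/L}$, all but at most $2^r(m-1)$ sets $\alpha$ satisfy
\begin{equation}\label{eq:trim}
\big|\hM(\alpha)-\M(\alpha)\big|^2\le\frac C{\epsilon^2}\Big(\frac Lk+\frac{\eta\lambda n}{km}\Big)+C\,\mathrm{bias}^2 .
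\end{equation}
\end{theorem}

The proof is in the Appendix.

\begin{corollary}\label{cor:support}
Suppose in addition that every charged face has mass at least $\gamma\in(0,1]$. There is a constant $C$ such that, if $\mathrm{bias}\le\gamma/C$ and $k\ge CL(1+\eta\lambda t)^2/(\epsilon\gamma)^4$, then with probability at least $1-\delta$,
\[
\#\Big(\{\alpha:\hM(\alpha)>\gamma/2\}\ \triangle\ \{\alpha:\M(\alpha)>0\}\Big)\le\frac{C\eta\lambda t}{(\epsilon\gamma)^2}.
\]
\end{corollary}

\begin{proof}
Take $m=\lceil C'\eta\lambda t/(\epsilon\gamma)^2\rceil$, first with $C'$ and then with $C$ large enough. Then $m\le\sqrt{k/L}$, and the right side of~\eqref{eq:trim} is below $\gamma^2/4$.
\end{proof}

\begin{remark}[\textsc{Sample size}]
Suppose that $\lambda$ and $\gamma$ do not depend on $d$, and that $b(t)\to0$ and $\omega(\epsilon)\to0$ uniformly in $d$. Then $\epsilon$ and $t$ can be fixed. With $n$ of order $\log(d/\delta)$ and, say, $\eta=0.49$, Algorithm~\ref{alg:faces} makes a bounded number of errors, although there are at least $d/r$ charged faces.
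\end{remark}

\section{Optimality results}\label{sec:low}

The restriction $\eta<1/2$ cannot be removed: a sample drawn half from one law and half from another is a corrupted sample of each. The next two results, proved in the Appendix, apply to all estimators, even those that know the margins.

\subsection{The cost of contamination}

\begin{theorem}\label{thm:lower}
Let $r\ge2$, let $s\in[2,d]$ be even, and let $t\ge8/\eta$. There are two regularly varying laws, whose charged faces have at most $s$ elements and for which $\lambda_r(\cdot)\le s$, and a family $\F$, with the following property. For every estimator $\widetilde\mu$, under one of the two laws and some adversary,
\[
\sum_{R\in\F}|\widetilde\mu(R)-\mu_t(R)|^2\ge\frac{\min(d,\ \eta st)}{128}
\]
with probability at least $3/8$. For both laws, $\mu_t=\mu$ on $\F$.

For $s=2$, both laws satisfy Assumption~\ref{a:sparse}, their charged faces have mass $1$, $\omega(\epsilon)=0$ and $b(t)\le r/t$. In the same sense, every estimator of the set of charged faces makes at least $\min(d,\eta t)/11$ errors.
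\end{theorem}

The contamination term in~\eqref{eq:main} is thus optimal in $\eta$, $\lambda$ and $n/k$ jointly, and Corollary~\ref{cor:support} is optimal in $\eta t$. Now fix $\eta<1/2$, let $\log d=o(n)$, and consider the laws of Proposition~\ref{prop:lambda}(i). By Theorems~\ref{thm:main} and~\ref{thm:lower}, the error divided by $d$ can tend to zero uniformly, along some levels $t\to\infty$, if and only if $s=o(d)$. The number of charged faces plays no role in this condition.

\subsection{The minimax rate for the face masses}

Fix $r\ge2$, $\rho\in(0,1]$, $\epsilon\in(0,1)$, $\lambda\ge4r^2$ and $B\ge r+2$. Let $\mathcal P_d$ be the class of laws that satisfy Assumptions~\ref{a:margins} and~\ref{a:sparse} and
\[
\sup_p\lambda_r(p)\le\lambda,\qquad\omega(\epsilon)=0,\qquad b(t)\le Bt^{-\rho}\quad(t\ge1).
\]
The condition on $\omega$ removes the thickening bias, so that the effect of the anomalies can be seen alone. Put
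\[
\mathcal R=\inf_{\widetilde\M}\ \sup_{P\in\mathcal P_d,\ \text{adversary}}\ \E\,\frac1d\sum_\alpha|\widetilde\M(\alpha)-\M(\alpha)|^2 .
\]

\begin{theorem}\label{thm:minimax}
Let $1/n\le\eta\le(1-\kappa)/2$ and $\lfloor d/2\rfloor\ge(4/\eta)^{1+1/\rho}$. With positive constants depending only on $(r,\kappa,\rho,\epsilon,\lambda,B)$,
\[
c\Big(\frac1n+\frac\eta d\Big)^{\frac{2\rho}{1+2\rho}}\le\mathcal R\le C\Big(\frac{\log(dn)}n+\frac\eta d\Big)^{\frac{2\rho}{1+2\rho}}.
\]
The upper bound is attained in polynomial time and holds for every $d$.
\end{theorem}

The exponent is the usual one for tail dependence estimated from a clean sample \citep{DH}. The anomalies replace $n$ by $\min(n,d/\eta)$.

\section{Conclusion}

Low-dimensional faces were introduced to make multivariate extremes tractable in large dimension. They also make them learnable from contaminated data, at levels where no single variable could be studied alone. The cost of contamination is of exact order $\eta sn/k$, and it is shared among all the variables.

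Several questions remain. The constants grow exponentially with $r$ in Section~\ref{sec:AD} and have not been tuned for practical use. We do not know whether the logarithm in Theorem~\ref{thm:minimax} is needed. Finally, the dimension-free count of errors in Corollary~\ref{cor:support} requires a larger $k$ than the exhaustive search of Corollary~\ref{cor:all}. The evidence of \citet{BB} for robust sparse means suggests that some gap of this kind is inherent to polynomial-time methods.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:dev}}

Let $\varepsilon_i$ be independent random signs. We use the contraction inequality of \citet[Theorem~4.12]{LT}. If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, $\Psi$ is convex and increasing, and $T\subset\mathbb R^n$ is bounded, then
\[
\E\Psi\Big(\tfrac12\sup_{x\in T}\Big|\sum_i\varepsilon_i\varphi(x_i)\Big|\Big)\le\E\Psi\Big(\sup_{x\in T}\Big|\sum_i\varepsilon_ix_i\Big|\Big).
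\]
Let $\mathcal G$ be the set of sums $G$ with $\|c\|_1\le1$. For a $2$-Lipschitz $\varphi$ with $\varphi(0)=0$, put $Z=n\sup_{G\in\mathcal G}|(P_n-P)\varphi(G)|$. We have $\sup_{\mathcal G}|\sum_i\varepsilon_iG(\mb X_i)|\le Z_1+Z_2$, where
\[
Z_1=\sup_{A\in\mathcal A_{2r}}\Big|\sum_i\varepsilon_i\ind_A(\mb X_i)\Big|,\qquad Z_2=p\Big|\sum_i\varepsilon_i\Big|.
\]
Symmetrization, contraction and convexity give
\[
\E e^{\Delta Z/16}\le\E e^{\Delta(Z_1+Z_2)/2}\le\tfrac12\E e^{\Delta Z_1}+\tfrac12\E e^{\Delta Z_2}.
\]
The class $\mathcal A_{2r}$ picks out at most $\nu=\{d(n+1)^2\}^{2r}$ subsets of the sample. Each has at most $\max_jn_j$ elements, where $n_j=\#\{i:pV_i^j\ge1\}$ is binomial with parameters $(n,p)$. Since $\cosh\Delta\le1+\Delta^2$,
\[
\E e^{\Delta Z_1}\le2\nu\sum_j\E(\cosh\Delta)^{n_j}\le2\nu d\,e^{np\Delta^2},\qquad \E e^{\Delta Z_2}\le2e^{np\Delta^2}.
\]
Here $np\Delta^2=4L/\kappa$ and $\log(2\nu d)\le CL$. By Markov's inequality, $Z/n\le CL/(n\Delta)=C\Delta/t$ with probability at least $1-e^{-3L}$.

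Apply this to $\varphi(x)=x$ and to $\varphi(x)=\psi_\theta(|x|)$ for $\theta=2^a$, $a\in\mathbb Z$, $|a|\le\lceil\log_2n\rceil$. There are at most $n^3$ such functions, so all the bounds hold with probability at least $1-\delta$. The first assertion follows by homogeneity.

For the second, we claim that for all $G\in\mathcal G$ and $\theta>0$,
\begin{equation}\label{eq:theta}
P_n\psi_\theta(|G|)\le2PG^2/\theta+C\Delta/t .
\end{equation}
If $1/n\le\theta\le n$, take the dyadic $\theta'\in[\theta,2\theta)$, and use $\psi_\theta\le2\psi_{\theta'}$ and $P\psi_{\theta'}(|G|)\le PG^2/\theta$. If $\theta>n$, then $\psi_\theta(|G|)\le1/n$, because $|G|\le1$. If $\theta<1/n$, use $\psi_\theta\le\psi_{1/n}+1/n$ and the first case. Since $1/n\le C\Delta/t$, this proves~\eqref{eq:theta}. For a general $G$ with $a=\|c\|_1>0$, apply~\eqref{eq:theta} to $G/a$ with $\theta=\lambda/a$, and note that $\psi_\lambda(ax)=a\psi_{\lambda/a}(x)$.\qed

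\subsection{Proof of Theorem~\ref{thm:faces}}

We work on the event of Lemma~\ref{lem:dev}, with the final weights. Write $b=b(t)$, and consider three kinds of \emph{elementary errors}:
\begin{itemize}
\item $E(R)=|\widehat\mu_w(R)-\mu_t(R)|$, for $R$ collected in Step 2;
\item $\zeta_j=\min\{1,|t\bar F_j(q_j(1))-1|\}$, for $j\in[d]$;
\item $E^0_{jj'}=t|(\hP^0_w-P)(A_w(R_{jj'}))|$, for pairs with $\chi_{jj'}>0$, with $E^0_{jj'}=0$ instead if $R_{jj'}$ is sunk.
\end{itemize}
The pairs with $\chi_{jj'}>0$ split into at most $2r$ matchings. Apply Lemma~\ref{lem:normal} to these, and Theorem~\ref{thm:main} to the errors of the first two kinds. The elementary errors then fall into at most $C$ groups. In each group, the sum of all squares is at most $C\Err(d)$, and the sum of any $m\le1/\Delta$ squares is at most $C\Err(m)$.

\emph{Missed pairs.} Suppose that $\chi_{jj'}>0$ and that $\{j,j'\}$ was not kept. We have
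\[
\mu_t(R_{jj'})\le(2/\kappa)\widehat\chi_{jj'}+E^0_{jj'}+\zeta_j+\zeta_{j'}.
\]
This is trivial if $\zeta_j$ or $\zeta_{j'}$ equals $1$, which includes the sunk case. Otherwise it follows from $\mu_t(R_{jj'})\le tP(A_w(R_{jj'}))+\zeta_j+\zeta_{j'}$ and $\hP^0_w\le(2/\kappa)\hP_w$.

One of $j,j'$ lies in $r-1$ kept pairs whose estimated coefficients are at least $\widehat\chi_{jj'}$. By Assumption~\ref{a:sparse}, at most $r-2$ of these pairs are tail dependent. Hence one of them, say $f(j,j')$, has true coefficient zero, and $\widehat\chi_{jj'}\le b+E(R_{f(j,j')})$. Therefore
\begin{equation}\label{eq:missed}
\chi_{jj'}\le C\big\{b+E(R_{f(j,j')})+E^0_{jj'}+\zeta_j+\zeta_{j'}\big\}.
\end{equation}

\emph{Error on one face.} Let $j=\min\alpha$. Both $\hM(\alpha)$ and $\M(\alpha)$ vanish unless $\alpha\subset\widehat N_j$ or $\alpha\subset N_j$. For each $j$, this leaves at most $2^r$ sets, each with at most $r$ elements. Fix one of them.

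A point in the symmetric difference of $\epsilon Q(\alpha,[d])$ and $\mathcal C_\alpha$ has a coordinate in $\alpha$ that is at least $1$, and another coordinate in $(0,\epsilon)$. By Assumption~\ref{a:sparse} and homogeneity,
\[
\big|\epsilon^{-1}\mu(Q(\alpha,[d]))-\M(\alpha)\big|\le r^2\omega(\epsilon).
\]
Let $\beta_j=\sum_{j'\in N_j\setminus\widehat N_j}\chi_{jj'}$. If $\alpha\subset\widehat N_j$, then $0\le\mu(Q(\alpha,\widehat N_j))-\mu(Q(\alpha,[d]))\le\beta_j$. If not, then $\mu(Q(\alpha,[d]))\le\beta_j$ and $\hM(\alpha)=0$. In both cases,~\eqref{eq:missed} gives
\[
|\hM(\alpha)-\M(\alpha)|\le C\,\xi_j/\epsilon+C\,\mathrm{bias}.
\]
Here $\xi_j$ is the sum of the errors $E(R)$ of the rectangles defining the sets $Q(\alpha',\widehat N_j)$ with $\min\alpha'=j$, and of the elementary errors in~\eqref{eq:missed} for $j'\in N_j\setminus\widehat N_j$.

\emph{Summation.} Each $\xi_j$ has at most $C$ terms. Each elementary error appears in at most $C$ of the $\xi_j$, since $|N_j|\le r$ and $f(j,j')$ shares a variable with $\{j,j'\}$. Thus $\sum_j\xi_j^2\le C\Err(d)$, which gives~\eqref{eq:l2}.

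Any $m\le1/\Delta$ of the $\xi_j$ involve at most $Cm$ elementary errors. These can be split into at most $C$ batches of size at most $m$, each within one group. The sum of these $\xi_j^2$ is thus at most $C\Err(m)$. It follows that at most $m-1$ indices $j$ have $\xi_j^2>C\Err(m)/m$, which gives~\eqref{eq:trim}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We record two facts, which are also used for Theorem~\ref{thm:minimax}.

\emph{Fact 1.} Let two laws be within total variation $\eta/4$, and let the sets of correct answers for them be disjoint. Then every estimator is wrong with probability at least $3/8$, for one of the laws and some adversary. Indeed, couple the two samples optimally row by row. By Markov's inequality, they differ in at most $\eta n$ rows with probability at least $3/4$. On that event the adversary turns the first sample into the second. The two error probabilities therefore sum to at least $3/4$.

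\emph{Fact 2.} Suppose that the variables are partitioned into blocks, and that any two variables in different blocks are independent. Then $b(t)$ exceeds the largest bias on rectangles supported in one block by at most $r/t$. To see this, take a rectangle $R$ with $a_j\ge1$. If $a_{j'}\ge1$ for some $j'$ outside the block of $j$, then $\mu(R)=0$ and $\mu_t(R)\le1/t$. Otherwise, dropping the constraints outside that block leaves $\mu(R)$ unchanged and changes $\mu_t(R)$ by at most $r/t$.

Let $h=\min(\lfloor d/s\rfloor,\lfloor\eta t/8\rfloor)$, so that $h\ge\min\{d/(2s),\eta t/16\}$. Form $h$ independent blocks of $s$ variables, each driven by one uniform variable $U$. The remaining variables are independent. Under the first law, all variables of a block equal $1/U$. Under the second, half of them equal $1/U$ and half equal $1/\phi(U)$, where $\phi$ exchanges $(0,1/t]$ and $(1/t,2/t]$ by translation and fixes the other points.

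The two laws are within total variation $2h/t\le\eta/4$. Both have $\lambda_r\le s$, by Proposition~\ref{prop:lambda}. In each block, the first law charges the whole block and the second charges its two halves, always with mass $1$ on a diagonal. There is no bias at level $t$ within a block, so $b(t)\le r/t$ by Fact 2.

Match the two halves of each block, and let $\F$ consist of the $hs/2$ corresponding rectangles $R_{jj'}$. On $\F$, $\mu_t=\mu=1$ under the first law and $\mu_t=\mu=0$ under the second. No estimate has squared error below $hs/8$ for both. For $s=2$, the two sets of charged faces differ in $3h$ elements, so no estimate makes fewer than $3h/2$ errors for both. Fact 1 concludes.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} Take $\delta=1/n$, $1/n_*=L/n+\eta/d$ and $t=n_*^{1/(1+2\rho)}$. The losses of $\hM$ and of the zero estimator are bounded by a constant, so we may assume that $n_*$ is large. Then $t$ is large and $L/k\le t/n_*$ is small, so Theorem~\ref{thm:faces} applies. It bounds the risk by $C(t/n_*+t^{-2\rho}+1/n)\le Cn_*^{-2\rho/(1+2\rho)}$.

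\emph{A bivariate model.} Fix $0<q\le1/3$. Let $U,\Theta,Z,Z'$ be independent and uniform on $[0,1]$, $[0,q]$, $[q,1]$ and $[q,1]$ respectively. For $\sigma\in[0,1]$, let $\Pi_\sigma$ be the mixture of the laws of
\[
(U,U),\quad(\Theta,\Theta),\quad(\Theta,Z),\quad(Z,\Theta),\quad(Z,Z')
\]
with weights
\[
\frac12,\quad\frac{\sigma q}2,\quad\frac{(1-\sigma)q}2,\quad\frac{(1-\sigma)q}2,\quad\frac{1-(2-\sigma)q}2 .
\]
Its margins are uniform, and it is affine in $\sigma$. We use it as the law of $(1/V^1,1/V^2)$. The exponent measure lives on the axes and the diagonal, so $\omega(\epsilon)=0$, and the full face has mass $(1+\sigma)/2$.

Suppose that $\sigma\le q^\rho$. For $t\ge1/q$, the bias is zero. For $t<1/q$, the first component has no bias. The other four form a law with uniform margins. For that law, $\mu$ and $\mu_t$ give $R_{12}$ masses at most $\sigma$ and $\sigma+1/t$. A measure with standard margins differs on tail rectangles from the exponent measure of independence by at most its mass on $R_{12}$. The bias of $\Pi_\sigma$ is thus at most $\sigma+1/(2t)\le2t^{-\rho}$.

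Split the variables into $h=\lfloor d/2\rfloor$ pairs, with one more independent variable if $d$ is odd. By Fact 2, all the laws considered below satisfy $b(t)\le(r+2)t^{-\rho}$.

\emph{The sampling term.} Take $q=(27n)^{-1/(1+2\rho)}$ and independent pairs, each with a parameter in $\{0,q^\rho\}$. These laws have $\lambda_r\le2$ and belong to $\mathcal P_d$. The chi-square divergence of $\Pi_\sigma$ from $\Pi_0$ is
\[
\frac32\sigma^2q+\frac{\sigma^2q^2}{2(1-2q)}\le2\sigma^2q .
\]
By Pinsker's inequality, changing one parameter changes the law of the sample by at most $1/2$ in total variation. Under the uniform prior on the parameters, the mass of each pair is therefore estimated with error at least $q^\rho/4$ with probability at least $1/4$. Summing over the pairs gives $\mathcal R\ge cq^{2\rho}$.

\emph{The contamination term.} Put $\eta'=\eta/4$, $q=(\eta'/h)^{1/(1+2\rho)}$ and $\sigma=q^\rho/\eta'$. The condition on $d$ ensures that $\sigma\le1$, and hence $q\le1/8$. Consider
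\[
P^{(0)}=\Pi_0^{\otimes h},\qquad P^{(1)}=(1-\eta')\,\Pi_0^{\otimes h}+\eta'\,\Pi_\sigma^{\otimes h}.
\]
Under $P^{(1)}$, each pair has law $\Pi_{q^\rho}$, and two variables in different pairs are independent. It remains to bound $\lambda_r(p)$ for $P^{(1)}$.

Let $A=\{p\mb V\in R\}$ with $a_j\ge1$, and replace $\Pi_0$ by $\Pi_\sigma$ one pair at a time. The positive and negative parts of $\Pi_\sigma-\Pi_0$ have mass $\sigma q$. Each gives mass at most $\sigma\min(p,q)$ to $\{pV^j\ge1\}$. The pair containing $j$ thus changes the probability of $A$ by at most $\sigma\min(p,q)$. Any other pair meeting the support changes it by at most $\sigma qp$. Hence
\[
|\Pi_\sigma^{\otimes h}(A)-\Pi_0^{\otimes h}(A)|\le r\sigma\sqrt{pq}.
\]
A family has at most $d\le3h$ members. Conditioning on the mixture component and using Proposition~\ref{prop:lambda} and the Cauchy--Schwarz inequality, we get
\[
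\lambda_r(p)\le2+3r^2\eta'h\sigma^2q=2+3r^2\le\lambda .
\]
Both laws therefore belong to $\mathcal P_d$. They are within total variation $\eta/4$, and their vectors $\M$ are at squared distance at least $hq^{2\rho}/4$. Fact 1 gives $\mathcal R\ge c(\eta/d)^{2\rho/(1+2\rho)}$. The larger of the two lower bounds proves the theorem.\qed

\begin{thebibliography}{99}
\bibitem[Balakrishnan et~al.(2017)]{BDLS} Balakrishnan, S., Du, S.S., Li, J., Singh, A., 2017. Computationally efficient robust sparse estimation in high dimensions. In: Proc. COLT.
\bibitem[Bhattacharya et~al.(2019)]{BKS} Bhattacharya, S., Kallitsis, M., Stoev, S., 2019. Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. Electron. J. Stat. 13.
\bibitem[Brennan and Bresler(2020)]{BB} Brennan, M., Bresler, G., 2020. Reducibility and statistical-computational gaps from secret leakage. In: Proc. COLT.
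\bibitem[B\"ucher et~al.(2026)]{BCEV} B\"ucher, A., Choi, Y., Effertz, K., Volgushev, S., 2026. Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.
\bibitem[Butsch and Fasen-Hartmann(2026)]{BF} Butsch, L., Fasen-Hartmann, V., 2026. Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618.
\bibitem[Chen et~al.(2020)]{CLM} Chen, S., Li, J., Moitra, A., 2020. Efficiently learning structured distributions from untrusted batches. In: Proc. STOC.
\bibitem[Chiapino et~al.(2019)]{CSS} Chiapino, M., Sabourin, A., Segers, J., 2019. Identifying groups of variables with the potential of being large simultaneously. Extremes 22, 193--222.
\bibitem[Cl\'emen\c{c}on et~al.(2023)]{CJLSS} Cl\'emen\c{c}on, S., Jalalzai, H., Lhaut, S., Sabourin, A., Segers, J., 2023. Concentration bounds for the empirical angular measure with statistical learning applications. Bernoulli 29.
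\bibitem[Dell'Aquila and Embrechts(2006)]{DE} Dell'Aquila, R., Embrechts, P., 2006. Extremes and robustness: a contradiction? Financ. Mark. Portf. Manag. 20, 103--118.
\bibitem[Diakonikolas et~al.(2016)]{DKKLMS} Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A., 2016. Robust estimators in high dimensions without the computational intractability. In: Proc. FOCS. arXiv:1604.06443.
\bibitem[Drees and Huang(1998)]{DH} Drees, H., Huang, X., 1998. Best attainable rates of convergence for estimators of the stable tail dependence function. J. Multivariate Anal. 64, 25--47.
\bibitem[Dutang et~al.(2014)]{DGG} Dutang, C., Goegebeur, Y., Guillou, A., 2014. Robust and bias-corrected estimation of the coefficient of tail dependence. Insurance Math. Econom. 57, 46--57.
\bibitem[Engelke et~al.(2026)]{EGS} Engelke, S., Gnecco, N., Sabourin, A., 2026. Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.
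\bibitem[Escobar-Bach et~al.(2018)]{EGG} Escobar-Bach, M., Goegebeur, Y., Guillou, A., 2018. Local robust estimation of the Pickands dependence function. Ann. Statist. 46, 2806--2843.
\bibitem[Goix et~al.(2017)]{GSC} Goix, N., Sabourin, A., Cl\'emen\c{c}on, S., 2017. Sparse representation of multivariate extremes with applications to anomaly detection. J. Multivariate Anal. 161, 12--31. arXiv:1507.05899.
\bibitem[Jain and Orlitsky(2020)]{JO} Jain, A., Orlitsky, A., 2020. Optimal robust learning of discrete distributions from batches. In: Proc. ICML. arXiv:1911.08532.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.
\bibitem[Madiman and Barron(2007)]{MB} Madiman, M., Barron, A., 2007. Generalized entropy power inequalities and monotonicity properties of information. IEEE Trans. Inform. Theory 53, 2317--2329.
\bibitem[Meyer and Wintenberger(2024)]{MW} Meyer, N., Wintenberger, O., 2024. Multivariate sparse clustering for extremes. J. Amer. Statist. Assoc. 119.
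\bibitem[Qiao and Valiant(2018)]{QV} Qiao, M., Valiant, G., 2018. Learning discrete distributions from untrusted batches. In: Proc. ITCS.
\bibitem[Resnick(1987)]{Res} Resnick, S., 1987. Extreme Values, Regular Variation, and Point Processes. Springer.
\bibitem[Simpson et~al.(2020)]{SWT} Simpson, E., Wadsworth, J., Tawn, J., 2020. Determining the dependence structure of multivariate extremes. Biometrika 107, 513--532.
\bibitem[Steinhardt et~al.(2018)]{SCV} Steinhardt, J., Charikar, M., Valiant, G., 2018. Resilience: a criterion for learning in the presence of arbitrary outliers. In: Proc. ITCS.
\bibitem[Zhu et~al.(2022)]{ZJS} Zhu, B., Jiao, J., Steinhardt, J., 2022. Robust estimation via generalized quasi-gradients. Inf. Inference 11.
\end{thebibliography}

\end{document}
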